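\documentclass{llncs}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\iv}[1]{[\![#1]\!]}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\epf}{\hfill$\square$}

\title{Partial $K$-means with $M$ outliers on the line:
Faster exact algorithms and a conditional lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Partial Min-Sum-of-Square Clustering (PMSSC) asks for a cheapest $K$-means
clustering of $N$ points when $M$ of them may be discarded. Dupin and Nielsen
solved the unweighted one-dimensional case in $O(KN^2(1+M))$ time and
$O(KN(1+M))$ space. With $\kappa=\min(K,1+M)$, we solve it in
$O(N\log N+\kappa N(1+M))$ time and $O(\kappa N)$ space. For fixed $M$ the time
is thus $O(N\log N)$, however many clusters are required. The algorithm rests on
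a proximity property: discarding $M$ points moves each optimal center past at
most $M+1$ of the original centers. Under the Strong Exponential Time
Hypothesis, the factor $NM$ cannot be improved polynomially. The proximity
property also gives a near-linear algorithm for weighted PMSSC with few
outliers, where the previous bound was at least quartic, and a faster algorithm
for partial $K$-medoids.

\medskip
\noindent\textbf{Keywords}: Clustering; $K$-means; Outliers;
Dynamic Programming; Monge matrices; Fine-grained complexity
\end{abstract}

\section{Introduction}

In dimension one (1D), the $K$-means problem, or Min-Sum-of-Square Clustering
(MSSC), has optimal clusters made of consecutive points, and Dynamic Programming
(DP) solves it exactly. On $N$ sorted points, Wu~\cite{wu} reached $O(KN)$ time
with the SMAWK matrix searching algorithm~\cite{smawk}. Later work on shortest
$K$-link paths in Monge graphs reduced the dependence on
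$K$~\cite{ast,schieber}; see~\cite{gronlund} for this history. Chi and
Lian~\cite{chilian} recently obtained $O(N\log N)$ time for every $K$.

Partial MSSC (PMSSC) allows $M$ points to be discarded as outliers. Its
unweighted form is known in statistics as trimmed $K$-means~\cite{trimmed}. The
main theorem of Dupin and Nielsen~\cite{dn} solves unweighted 1D instances in
$O(KN^2(1+M))$ time and $O(KN(1+M))$ space. They asked whether the accelerations
known for MSSC carry over, and whether the weighted case is polynomial. Yu and
Jin~\cite{yujin} answered the second question with an $O(KN^4)$ algorithm.

This paper addresses the first question. Applying SMAWK to the recurrence
of~\cite{dn} is routine and gives $O(KN(1+M))$ time after sorting. That is still
quadratic for one outlier and many clusters. We show that the factor $K$ can be
replaced by $\min(K,1+M)$, and that the factor $NM$ is essentially necessary
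under the Strong Exponential Time Hypothesis (SETH). The two bounds meet when
there are few clusters and many outliers. In general, a factor $\min(K,1+M)$
remains between them. We also solve weighted instances in $O(N\log^2N)$ time for
every fixed $M$.

Section~2 fixes the notation and states the results we borrow. Section~3 gives
the proximity property, Section~4 the DP algorithm and Section~5 the lower
bound. Section~6 compares these with earlier work and treats weights and
medoids. Section~7 concludes. All proofs are in the Appendix.

\section{Problem statement and notation}

Let $E=\{x_1<\dots<x_N\}\subset\mathbb R$ have weights $w_l>0$, all equal to $1$
in the unweighted case. We write $\iv{a,b}=[a,b]\cap\mathbb Z$,
$d(x,C)=\min_{y\in C}|x-y|$ and
\[
\rho(y)=|E\cap(-\infty,y]|,\qquad \kappa=\min(K,1+M).
\]
We assume $K+M<N$, since otherwise the optimal cost is zero. A \emph{center set}
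is a set of $K$ points of $[x_1,x_N]$. For a center set $C$ and $X\subseteq E$,
let
\begin{equation}\label{eq:def}
\cost(C,X)=\sum_{x_l\in E\setminus X}w_l\,d(x_l,C)^2,
\qquad
\OPT=\min_{C}\ \min_{|X|\le M}\cost(C,X).
\end{equation}
PMSSC asks for a pair attaining $\OPT$. This is equivalent to the formulation by
partitions in~\cite{dn}: assign each retained point to a nearest center, and
split clusters if fewer than $K$ are nonempty.

Our algorithms are deterministic. Their running times count arithmetic
operations and comparisons, and include sorting. Square roots are also allowed
in Section~\ref{sec:weighted}, as in~\cite{yujin}.

A function $Q$ of two ordered variables is \emph{Monge} if
$Q(u,v)+Q(u',v')\le Q(u,v')+Q(u',v)$ whenever $u\le u'$ and $v\le v'$. This
property survives restricting the variables and adding a function of one
variable. It implies that the smallest minimizer of $Q(u,\cdot)$ is
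nondecreasing in $u$. We use two known algorithms.
\begin{itemize}
\item[$\bullet$] SMAWK~\cite{smawk} finds the leftmost minimum in every row of a
$p\times p'$ Monge matrix with $O(p+p')$ operations and entry evaluations.
\item[$\bullet$] Given Monge lengths on the arcs $j\to i$, $0\le j<i\le N$, a
shortest path from $0$ to $N$ with exactly $K$ arcs can be found with
$O(N\log N)$ operations and length evaluations, in $O(N)$ space. In particular,
weighted 1D MSSC is solvable within these
bounds~\cite[Theorem~1.2 and Corollary~6.1]{chilian}.
\end{itemize}

\section{Proximity and interval clustering properties}

Let $A$ and $B$ be center sets. List their symmetric difference in increasing
order, and cut the list between any two neighbours that belong to the same set.
We call the resulting pieces \emph{blocks}. Within a block, elements of $A$ and
$B$ alternate. To \emph{exchange} a block is to move each of its elements to the
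other set.

\begin{lemma}\label{lem:exchange}
If exchanging some blocks turns $A,B$ into $A',B'$, then for all $x\in\mathbb R$,
\[
d(x,A')^2+d(x,B')^2\le d(x,A)^2+d(x,B)^2 .
\]
\end{lemma}

From now on, $A=\{a_1<\dots<a_K\}$ is any center set minimizing
$\cost(\cdot,\emptyset)$, that is, an optimal solution without outliers. We set
$a_k=-\infty$ for $k\le0$ and $a_k=+\infty$ for $k>K$.

\begin{proposition}[Proximity]\label{prop:prox}
For any weights and any $X\subseteq E$ with $|X|\le M$, some center set
$B=\{b_1<\dots<b_K\}$ minimizing $\cost(\cdot,X)$ satisfies
\begin{equation}\label{eq:prox}
a_{k-M-1}\le b_k\le a_{k+M+1}\qquad\text{for all }k\in\iv{1,K}.
\end{equation}
\end{proposition}

These bounds do not depend on $X$, so they can be used before the outliers are
known. For $k\in\iv{0,K}$, define the \emph{window}
$W_k=\iv{\rho(a_{k-M-1}),\rho(a_{k+M+2})}$. A point of $E$ lies in
$(a_{k-M-1},a_{k+M+2}]$ for at most $2M+3$ values of $k$. Hence
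\begin{equation}\label{eq:size}
\sum_{k=0}^K|W_k|\le K+1+N\min(K+1,2M+3)=O(\kappa N).
\end{equation}
The interval structure in the next statement is due to~\cite{dn}. What we add is
the location of the endpoints.

\begin{proposition}\label{prop:interval}
Unweighted PMSSC has an optimal solution with exactly $M$ outliers, described by
indices $0=u_0\le v_0\le u_1\le v_1\le\dots\le u_K\le v_K=N$ with
$u_k,v_k\in W_k$ for all $k$. Its $k$-th cluster is
$\{x_l: v_{k-1}<l\le u_k\}$.
\end{proposition}

\section{Windowed DP algorithm for 1D unweighted PMSSC}

For $j,i\in\iv{0,N}$, let $c(j,i)$ be the sum of squared distances from
$x_{j+1},\dots,x_i$ to their centroid, with $c(j,i)=0$ if $j\ge i$. The
following fact is classical~\cite{wu,gronlund}.

\begin{lemma}\label{lem:monge}
The matrix $c$ is Monge. After $O(N)$ preprocessing, each entry is computable in
$O(1)$ time.
\end{lemma}

Let $\mathcal G$ be the acyclic graph whose vertices are the triples $(k,i,m)$
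with $k\in\iv{0,K}$, $i\in W_k$ and $m\in\iv{0,M}$. Whenever both ends are
vertices, it has an \emph{outlier arc} $(k,i-1,m-1)\to(k,i,m)$ of length $0$ and
a \emph{cluster arc} $(k-1,j,m)\to(k,i,m)$ of length $c(j,i)$. The vertices with
a given $m$ form a \emph{layer}. Let $O_{k,i,m}$ be the distance from $(0,0,0)$
to $(k,i,m)$, taken as $+\infty$ if this triple is unreachable or is not a
vertex.

\begin{proposition}[Bellman equations]\label{prop:bellman}
We have $O_{0,0,0}=0$ and, at every other vertex,
\begin{equation}\label{eq:bellman}
O_{k,i,m}=\min\Big(O_{k,i-1,m-1},\
\min_{j\in W_{k-1}}\big(O_{k-1,j,m}+c(j,i)\big)\Big),
\end{equation}
where $W_{-1}=\emptyset$. Moreover, $O_{K,N,M}=\OPT$, and a shortest path to
$(K,N,M)$ yields an optimal solution.
\end{proposition}

Algorithm~1 evaluates these equations one layer at a time. To recover a path
without storing all layers, it uses Hirschberg's bisection~\cite{hirschberg},
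which was applied to MSSC in~\cite{gronlund}.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1:} Windowed DP for unweighted 1D PMSSC\\
\hline
sort $E$ and compute the prefix sums of $x_l$ and $x_l^2$\\
solve MSSC without outliers to get $A$, and form $W_0,\dots,W_K$\\
\textbf{for} $m=0$ to $M$\\
\quad\textbf{for} $k=0$ to $K$\\
\qquad compute the inner minima of (\ref{eq:bellman}) for all $i\in W_k$
by SMAWK\\
\qquad compute $O_{k,i,m}$ for all $i\in W_k$\\
\quad\textbf{end for}\\
\quad free layer $m-1$, if any\\
\textbf{end for}\\
recover a shortest path to $(K,N,M)$ by bisection on the layers\\
\textbf{return} $O_{K,N,M}$ and the corresponding solution\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
Algorithm~1 solves unweighted 1D PMSSC in
\[
O\big(N\log N+N(1+M)\min(K,1+M)\big)
\]
time, using $O(N\min(K,1+M))$ space.
\end{theorem}

\section{A conditional lower bound}

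SETH~\cite{ip} asserts that no $\delta>0$ allows satisfiability of
$\omega$-CNF formulas with $v$ variables to be decided in $O(2^{(1-\delta)v})$
time for every fixed $\omega$. Our reduction passes through the detection of
arithmetic progressions, a problem used as a source of hardness
in~\cite{dudek,fischer}. The link with clustering is that evenly spaced data
favour clusters of equal length. Put
\[
\Phi(T,k)=\frac{T^3}{48k^2}-\frac{T}{12}.
\]

\begin{lemma}\label{lem:grid}
Place two points at each integer, and call such a pair a \emph{site}. Any $k$
disjoint nonempty clusters with $T$ points in total cost at least $\Phi(T,k)$.
Equality holds if each cluster consists of consecutive complete sites and all
have the same size. Otherwise the cost is at least $\Phi(T,k)+1/(48T^2)$.
\end{lemma}

Single discarded sites between equal clusters form an arithmetic progression. We
add one cluster whose cost cancels the dependence on the common length, so that
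all relevant progressions tie. A small perturbation then rewards those that pass
through prescribed sets.

\begin{proposition}\label{prop:red}
Let $G\ge1$, $h\ge2$ and $Z\ge h+1$ be integers, and let
$S^g_s\subseteq\iv{0,Z-1}$ be given for $g\in\iv{1,G}$ and $s\in\iv{1,h}$. In
$N\log^{O(1)}N$ time, one can construct a threshold and an unweighted instance
on distinct $O(\log N)$-bit integers with
\[
N=\Theta(Gh^4Z),\qquad K=G(h+2),\qquad M=26Z,
\]
such that $\OPT$ is below the threshold if and only if there are an index $g$
and integers $\alpha,\beta$ with $\alpha+s\beta\in S^g_s$ for all
$s\in\iv{1,h}$.
\end{proposition}

Satisfiability reduces to this progression problem by a Chinese remainder
encoding. We include that step in the proof of the next theorem and claim no
novelty for it.

\begin{theorem}\label{thm:lower}
Assume SETH. Fix a rational $\gamma\in(0,1]$ and $\varepsilon,\xi>0$. No
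algorithm solves unweighted 1D PMSSC in $O((NM)^{1-\varepsilon})$ time, even on
instances with $O(\log N)$-bit integer coordinates,
$N^{\gamma-\xi}\le M\le N^{\gamma+\xi}$ and $K\le N^{1-\gamma+\xi}$.
\end{theorem}

For any constants $p\ge1$ and $\varepsilon>0$, taking $\gamma=1$ and $\xi$ small
excludes time $O(K^pN^{2-\varepsilon})$. Taking $\gamma=1/(2p)$ excludes time
$O(N\log N+NM^{1-\varepsilon}+M^p)$.

\section{Discussions}

\subsection{Comparison with earlier 1D results}

The table gives running times for unweighted instances, with $O(\cdot)$ omitted.

\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
 & \cite{dn} & \cite{dn} with SMAWK & Theorem~\ref{thm:main}\\
\hline
$M=O(1)$ & $KN^2$ & $N\log N+KN$ & $N\log N$\\
$1\le M<K$ & $KN^2M$ & $N\log N+KNM$ & $N\log N+NM^2$\\
$M\ge K$ & $KN^2M$ & $N\log N+KNM$ & $N\log N+KNM$\\
\hline
\end{tabular}
\end{center}

The space bound is smaller than that of~\cite{dn} by a factor $\max(K,1+M)$. For
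$K=N^{o(1)}$ and $M=N^{1-o(1)}$, Algorithm~1 takes $N^{2+o(1)}$ time. The hard
instances for $\gamma=1$ lie in this range, so the exponent $2$ is optimal there
under SETH. We use~\cite{chilian} only to compute $A$. With the older
algorithms~\cite{wu,schieber}, the term $N\log N$ would become $N^{1+o(1)}$.

\subsection{Extension to weighted PMSSC}\label{sec:weighted}

With weights, outliers may lie inside a cluster~\cite{dn}, and
Proposition~\ref{prop:interval} fails. Proposition~\ref{prop:prox} still
applies. We recover a Monge structure by treating the two sides of a center $y$
separately. With $z_+=\max(z,0)$, define for $j,i\in\iv{0,N}$ and $t\in\iv{0,M}$
\[
L_{j,t}(y)=\min_{|T|\le t}\sum_{l>j,\ l\notin T}w_l(y-x_l)_+^2,
\qquad
R_{i,t}(y)=\min_{|T|\le t}\sum_{l\le i,\ l\notin T}w_l(x_l-y)_+^2 .
\]
Like Yu and Jin~\cite{yujin}, we follow the ranking of the terms as $y$ varies.
They process all pairwise crossings. For these one-sided sums, $O(N(1+M))$
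crossings suffice.

\begin{lemma}\label{lem:half}
(i) For fixed $t$, the functions $(j,y)\mapsto L_{j,t}(y)$ and
$(i,y)\mapsto R_{i,t}(y)$ are Monge.

(ii) In $O(N(1+M)^2\log^2N)$ time one can compute a set $\Gamma\supseteq E$ of
size $O(N(1+M))$ and a data structure with the following property. Between
consecutive elements of $\Gamma$, each $L_{j,t}$ and $R_{i,t}$ is a polynomial
of degree at most two, whose coefficients can be retrieved in $O((1+M)\log N)$
time.
\end{lemma}

\begin{theorem}\label{thm:weighted}
Weighted 1D PMSSC is solvable in $O(\kappa N(1+M)^4\log^2N)$ time.
\end{theorem}

This improves the $O(KN^4)$ bound of~\cite{yujin} whenever
$M\le N^{3/4-\varepsilon}$. For $M\le N^{3/5-\varepsilon}$ it is smaller than
their $O(N^4)$ preprocessing bound alone. Their algorithm remains preferable for
very large $M$, and it also handles individual exclusion costs, which we do not
consider.

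\subsection{Extension to partial $K$-medoids}

Partial $K$-medoids is the unweighted problem (\ref{eq:def}) restricted to
$C\subseteq E$. In 1D, the bound of~\cite{dn} is $O(N^3+KN^2(1+M))$ time. A
block exchange creates no new center location, so our method applies.

\begin{theorem}\label{thm:medoids}
Unweighted 1D partial $K$-medoids is solvable in
$O(N\log^2N+\kappa N(1+M)\log N)$ time and $O(\kappa N)$ space.
\end{theorem}

\section{Conclusions and perspectives}

On the line, an optimal clustering without outliers locates an optimal
clustering with $M$ outliers to within $O(M)$ clusters. For fixed $M$, this
gives near-linear exact algorithms for unweighted PMSSC, weighted PMSSC and
partial $K$-medoids, uniformly in $K$. When $M$ grows polynomially with $N$,
SETH rules out near-linear time.

Two questions remain open. The first is whether the factor $\kappa$ can be
removed from Theorem~\ref{thm:main}: for unrestricted $K$ and $M$, our upper
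bound is cubic and our lower bound is quadratic. The second is the right
dependence on $M$ in the weighted case.

\begin{thebibliography}{99}
\bibitem{smawk} A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber. Geometric
applications of a matrix-searching algorithm. \emph{Algorithmica} 2:195--208,
1987.
\bibitem{ast} A. Aggarwal, B. Schieber, T. Tokuyama. Finding a minimum-weight
$k$-link path in graphs with the concave Monge property and applications.
\emph{Discrete Comput. Geom.} 12:263--280, 1994.
\bibitem{chilian} S. Chi, J. Lian. A deterministic $O(n\log n)$ algorithm for
fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.
\bibitem{trimmed} J. A. Cuesta-Albertos, A. Gordaliza, C. Matr\'an. Trimmed
$k$-means: an attempt to robustify quantizers. \emph{Ann. Statist.}
25(2):553--576, 1997.
\bibitem{dudek} B. Dudek, N. Fischer, G. Gokaj, C. Jin, M. K\"unnemann, X. Mao,
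M. Red\v{z}i\'c. Classifying identities: subcubic distributivity checking and
hardness from arithmetic progression detection. arXiv:2603.28843, 2026.
\bibitem{dn} N. Dupin, F. Nielsen. Partial $K$-means with $M$ outliers:
mathematical programs and complexity results. \emph{OLA 2023}, CCIS 1824,
Springer, 2023. arXiv:2302.05644.
\bibitem{fischer} N. Fischer. Beyond 3SUM-hardness for geometric problems.
arXiv:2610.32162, 2026.
\bibitem{gronlund} A. Gr{\o}nlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen,
S. Schneider, M. Song. Fast exact $k$-means, $k$-medians and Bregman divergence
clustering in 1D. arXiv:1701.07204, 2017.
\bibitem{hirschberg} D. S. Hirschberg. A linear space algorithm for computing
maximal common subsequences. \emph{Commun. ACM} 18(6):341--343, 1975.
\bibitem{ip} R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT.
\emph{J. Comput. Syst. Sci.} 62(2):367--375, 2001.
\bibitem{ipz} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly
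exponential complexity? \emph{J. Comput. Syst. Sci.} 63(4):512--530, 2001.
\bibitem{schieber} B. Schieber. Computing a minimum weight $k$-link path in
graphs with the concave Monge property. \emph{J. Algorithms} 29(2):204--222,
1998.
\bibitem{sa} M. Sharir, P. K. Agarwal. \emph{Davenport--Schinzel Sequences and
Their Geometric Applications}. Cambridge University Press, 1995.
\bibitem{wu} X. Wu. Optimal quantization by matrix searching.
\emph{J. Algorithms} 12(4):663--673, 1991.
\bibitem{yujin} J. Yu, B. Jin. Exact polynomial-time algorithms for weighted
partial $k$-means with individual exclusion costs. arXiv:2612.05325, 2026.
\end{thebibliography}

\section*{Appendix: proofs of the results}

The first two proofs are related to the uncrossing arguments for Monge
paths~\cite{ast,chilian}. Confining a DP to windows given by another optimal
solution also appears in~\cite{smawk} and~\cite[Lemma~4.5]{chilian}. There the
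number of links changes, whereas here an unknown part of the data is deleted.

\pf{Lemma~\ref{lem:exchange}}
Let $I$ be an interval meeting both $A$ and $B$. If $I$ contains a point of
$A\cap B$, that point belongs to $A'\cap B'$. Otherwise $I$ contains two
neighbours in the symmetric difference, one from each set. They lie in the same
block, so afterwards one belongs to $A'$ and the other to $B'$. In both cases
$I$ meets $A'$ and $B'$. Taking closed intervals centered at $x$ gives
\[
\max(d(x,A'),d(x,B'))\le\max(d(x,A),d(x,B)).
\]
The two minima are equal because $A'\cup B'=A\cup B$. Squaring and adding proves
the lemma. \epf

\pf{Proposition~\ref{prop:prox}}
Among the minimizers of $\cost(\cdot,X)$, choose $B$ with $|A\cap B|$ largest.
The \emph{balance} of a block is its number of elements of $A$ minus its number
of elements of $B$, and belongs to $\{-1,0,1\}$. Since $|A|=|B|$, there are as
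many blocks of balance $1$ as of balance $-1$.

Suppose that this number exceeds $M$. For each $x\in X$, choose a nearest center
in $A$ and protect the block containing it, if there is one. At most $M$ blocks
are protected, so we can exchange one unprotected block of each sign. The
resulting sets $A',B'$ have size $K$. For $x\in X$, the chosen center stays in
$A'$, so $d(x,A')\le d(x,A)$. For $x\in E\setminus X$, we apply
Lemma~\ref{lem:exchange}. Summing with the weights gives
\[
\cost(A',\emptyset)+\cost(B',X)\le\cost(A,\emptyset)+\cost(B,X).
\]
As $A$ is optimal, $B'$ also minimizes $\cost(\cdot,X)$. But $B'$ contains
$A\cap B$ and at least one more element of $A$, a contradiction.

There are thus at most $M$ blocks of each sign. A half-line contains some
complete blocks and part of at most one more. Its numbers of elements of $A$ and
of $B$ therefore differ by at most $M+1$. The half-lines $(-\infty,b_k]$ and
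$[b_k,+\infty)$ give (\ref{eq:prox}). \epf

\pf{Proposition~\ref{prop:interval}}
Apply Proposition~\ref{prop:prox} to an optimal outlier set to obtain $B$.
Replace the outliers by $M$ points farthest from $B$, which preserves
optimality, and assign each retained point to a nearest center.

Suppose that $x$ is assigned to $b$. Any other point in the closed segment from
$x$ to $b$ has $b$ as its unique nearest center, and is strictly closer to $B$
than $x$ is. It is therefore retained and assigned to $b$. Put $b_0=-\infty$ and
$b_{K+1}=+\infty$. The points in $(b_k,b_{k+1}]$ then form three successive,
possibly empty runs: those assigned to $b_k$, the outliers, and those assigned
to $b_{k+1}$. Let $u_k\le v_k$ be the indices separating these runs. Then
$\rho(b_k)\le u_k\le v_k\le\rho(b_{k+1})$, so $u_k,v_k\in W_k$ by
(\ref{eq:prox}). \epf

\pf{Lemma~\ref{lem:monge}}
Prefix sums of $x_l$ and $x_l^2$ give each entry in constant time. Adding a
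point $x$ to $\nu$ points with centroid $\mu$ increases their cost by
\begin{equation}\label{eq:add}
\frac{\nu}{\nu+1}(x-\mu)^2 .
\end{equation}
For the increment $c(j,i+1)-c(j,i)$ with $j<i$, both factors decrease as $j$
increases. For $j\ge i$ the increment is zero. It is thus nonincreasing in $j$,
and summing over $i$ gives the Monge inequality. \epf

\pf{Proposition~\ref{prop:bellman}}
Equation (\ref{eq:bellman}) lists the arcs entering a vertex. The solution of
Proposition~\ref{prop:interval} defines a path that goes from $u_k$ to $v_k$ by
outlier arcs, and from $v_{k-1}$ to $u_k$ by a cluster arc. Hence
$O_{K,N,M}\le\OPT$.

Conversely, a path from $(0,0,0)$ to $(K,N,M)$ has $K$ cluster arcs and $M$
outlier arcs. For every $l\in\iv{1,N}$, some arc goes from an index $j<l$ to an
index $i\ge l$. The intervals of the cluster arcs therefore cover $E$ except for
a set $X$ of at most $M$ points. Complete the centroids of the nonempty
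intervals to a center set $C$. Then $\cost(C,X)$ is at most the length of the
path. \epf

\pf{Theorem~\ref{thm:main}}
Correctness follows from Proposition~\ref{prop:bellman}. Sorting and computing
$A$ take $O(N\log N)$ time and $O(N)$ space. Let $S=\sum_k|W_k|$, which is
$O(\kappa N)$ by (\ref{eq:size}). For fixed $k$ and $m$, omit the columns $j$
with $O_{k-1,j,m}=+\infty$. The remaining matrix $O_{k-1,j,m}+c(j,i)$ is Monge,
so SMAWK takes $O(|W_{k-1}|+|W_k|)$ time. One layer thus takes $O(S)$ time and
needs only the preceding layer. This gives $\OPT$ in $O(S(1+M))$ time and $O(S)$
space.

To recover a path, propagate with each distance in the upper half of the layers
the outlier arc by which a corresponding shortest path entered that half. This
identifies one arc of an optimal path. Recursively find a shortest path from the
source to its tail, and one from its head to the target. The pair $(k,i)$
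increases lexicographically along every arc. Hence the two subproblems involve
disjoint ranges of pairs, and each has half of the layers, up to rounding. A
subproblem with one layer is solved with predecessor pointers. The total work at
recursion depth $r$ is $O(S\lceil(1+M)/2^r\rceil)$, and there are
$O(\log(2+M))$ depths. The sum is $O(S(1+M))$, and all calls reuse the same
$O(S)$ space. \epf

\pf{Lemma~\ref{lem:grid}}
Take a cluster of $\nu$ points and spread each point uniformly over the unit
interval centered on it. This keeps the centroid, adds $\nu/12$ to the second
moment about it, and gives a density at most $2$. Among such densities of mass
$\nu$, the second moment is uniquely minimized by density $2$ on the centered
interval of length $\nu/2$, where it equals $\nu^3/48$. So the cluster costs at
least $\Phi(\nu,1)$, with equality exactly for consecutive complete sites. Its
cost is a multiple of $1/\nu$, so any excess is at least $1/(48\nu)$.

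For clusters of sizes $\nu_1,\dots,\nu_k$, convexity gives
$\sum_s\Phi(\nu_s,1)\ge\Phi(T,k)$, with equality exactly for equal sizes. Any
excess here is a multiple of $1/(48k^2)$. Since $\nu_s,k\le T$, the lemma
follows. \epf

\pf{Proposition~\ref{prop:red}}
Let $q=h+1$ and $M=26Z$. Choose the least integer $P$ such that $n=qP+6Z$ is
divisible by $q+1$ and $n\ge2M(q+2)^4$. Put
\[
U=2n,\qquad H=4M,\qquad N=GU+H+M,\qquad K=G(q+1),\qquad \theta=N^{-10}.
\]
Note that $U\ge4M(q+2)^4\ge2500M$ and $M\ge26q$. The instance has $G$
\emph{grids} and one \emph{compensator}. These components are translated to lie
at mutual distance at least $N^2$, within a range of length $O(N^3)$. We allow
real and coincident coordinates until the last step.

\smallskip\noindent\emph{The grids.}
Grid $g$ has sites $1,\dots,n$. The first $13Z$ and the last $13Z$ are \emph{end
sites}. For $s\in\iv{1,h}$, the sites $2Z+sP+2e$ with $e\in S^g_s$ are
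\emph{marked} and form group $s$. Since $P>13Z$, marked sites are not end sites,
and no two are adjacent. Site $l$ carries the two points $l\pm\delta_l\theta$,
where $\delta_l$ is $4$ for marked sites, $3$ for end sites and $1$ otherwise.
Its \emph{penalty} $9-\delta_l^2$ is respectively $-7$, $0$ and $8$. Let
$V\le16N\theta^2$ be the sum of $2\delta_l^2\theta^2$ over all sites of all
grids.

\smallskip\noindent\emph{The compensator.}
For $t\in\iv{0,M}$, let
\[
\Psi(t)=\Phi(U,q)-\Phi(U-t,q)+9\theta^2t .
\]
For $t\ge1$ and $T=U-t$, its increments are
\[
\Delta_t=\Psi(t)-\Psi(t-1)=\frac{3T^2+3T+1}{48q^2}-\frac1{12}+9\theta^2
\ \ge\ \frac{U^2}{32q^2}.
\]
Also $\Delta_t-\Delta_{t+1}=T/(8q^2)$, so
$1-4/U\le\Delta_{t+1}/\Delta_t\le1$. The compensator consists of $H$ points at
$0$ and the $M$ points
\[
y_t=r_t+\sum_{u=1}^{t-1}\frac{r_u}{H+u},
\qquad\text{where } r_t=\sqrt{\Delta_t\,\frac{H+t}{H+t-1}} .
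\]
By induction, $y_t-r_t$ is the centroid of the zeros and $y_1,\dots,y_{t-1}$. By
(\ref{eq:add}), the zeros together with $y_1,\dots,y_t$ cost exactly $\Psi(t)$.

We claim that every cluster of at least $H+t$ compensator points costs at least
$\Psi(t)$. First, $y_{t+1}-y_t=r_{t+1}-r_t(H+t-1)/(H+t)$. This is nonnegative
exactly when $\Delta_{t+1}/\Delta_t\ge1-2/(H+t+1)$, which holds because
$U\ge2(H+M+1)$. Next, $r_t$ decreases, so $y_M\le(1+M/H)y_1=5y_1/4$. The
centroid of the cluster is therefore at most $My_M/H<y_1/2$. So the zeros and
$y_1,\dots,y_t$ are $H+t$ points nearest to this centroid, which proves the
claim.

\smallskip\noindent\emph{Structure of cheap solutions.}
Let $\Lambda=\Phi(U,q)+(G-1)\Phi(U,q+1)\le N^3$. Call a solution \emph{regular}
if all of the following hold:
\begin{itemize}
\item[$\bullet$] no cluster meets two components, and the compensator has one
cluster;
\item[$\bullet$] one grid has $q$ clusters, and every other grid has $q+1$
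clusters and no outlier;
\item[$\bullet$] within each grid, the clusters have equal size and consist of
consecutive complete sites.
\end{itemize}
We show that a solution of cost at most $\Lambda+N^{-3}$ is regular. No cluster
meets two components, since it would cost at least $N^4/2$. Define the
\emph{base cost} by moving the grid points back to their sites. This changes the
cost by at most $9N^2\theta$, so the base cost is less than
$\Lambda+1/(48N^2)$.

Let grid $g$ have $k_g$ clusters and $t_g$ outliers, and put $t=\sum_gt_g\le M$.
Each component has more than $M$ points, so $k_g\ge1$ and $\sum_gk_g\le K-1$. By
Lemma~\ref{lem:grid}, the base cost is at least
\begin{equation}\label{eq:rough}
\sum_g\Phi(U-t_g,k_g)\ \ge\
\frac{U^3}{48}\sum_gk_g^{-2}-\frac{GU}{12}-\frac{MU^2}{16}.
\end{equation}
Consider the affine function that agrees with $k^{-2}$ at $q$ and $q+1$. Its
slope is at most $-2(q+1)^{-3}$. As the second derivative of $k^{-2}$ is
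$6k^{-4}$, it lies at least $6(q+2)^{-4}$ below $k^{-2}$ at all other positive
integers. Hence, unless $(k_g)$ is a permutation of $(q,q+1,\dots,q+1)$,
\[
\sum_gk_g^{-2}\ge q^{-2}+(G-1)(q+1)^{-2}+(q+2)^{-4}.
\]
In that case (\ref{eq:rough}) would be at least $\Lambda+MU^2/48$, which is too
large. So one grid, say grid $1$, has $q$ clusters and the others have $q+1$.

The compensator then has one cluster, with at least $H+t$ points. It costs at
least $\Psi(t)\ge\Phi(U,q)-\Phi(U-t,q)$. Let $\eta_g\ge0$ be the excess of the
base cost of grid $g$ over $\Phi(U-t_g,k_g)$. The base cost minus $\Lambda$ is
at least
\begin{align*}
&\sum_g\eta_g+\Phi(U-t_1,q)-\Phi(U-t,q)
 -\sum_{g>1}\big(\Phi(U,q+1)-\Phi(U-t_g,q+1)\big)\\
&\qquad\ge\ \sum_g\eta_g+(t-t_1)
 \left(\frac{(U-M)^2}{16q^2}-\frac{U^2}{16(q+1)^2}\right).
\end{align*}
The last factor is at least $1$, since $(U-M)/q-U/(q+1)\ge4$. Thus $t=t_1$ and
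every $\eta_g<1/(48N^2)$. Lemma~\ref{lem:grid} now shows that the solution is
regular.

\smallskip\noindent\emph{Cost of regular solutions.}
Let $\Pi$ be the total penalty of the $t/2$ discarded sites. Symmetric
displacements do not move the centroids. They add $2\delta_l^2\theta^2$ for each
retained site, which is $V-9\theta^2t+2\theta^2\Pi$ in total. Adding $\Psi(t)$
for the compensator, a regular solution costs at least
\begin{equation}\label{eq:regular}
\Lambda+V+2\theta^2\Pi,
\end{equation}
with equality when the compensator retains the zeros and $y_1,\dots,y_t$.

At most $13Z$ sites are discarded, and each of the $q$ clusters has at least
$(n-13Z)/q>13Z$ sites. So the discarded prefix and suffix contain only end
sites, and the $h$ possibly empty gaps between clusters contain none. A gap with
$j$ marked sites has at least $j-1$ unmarked ones. Its penalty is therefore at
least $-7$, with equality only if it is a single marked site. Thus $\Pi\ge-7h$.

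If $\Pi=-7h$, the gaps are $h$ marked sites in arithmetic progression, more than
$13Z$ apart. Each group spans fewer than $2Z$ positions, so the $s$-th gap lies
in group $s$. It has the form $2Z+sP+2e_s$ with $e_s\in S^g_s$, and
$e_1,\dots,e_h$ is an arithmetic progression.

Conversely, suppose that $e_s=\alpha+s\beta\in S^g_s$ for $s\in\iv{1,h}$. Extend
this formula to $s=0$ and $s=q$, and put $z_s=2Z+sP+2e_s$. Both $e_0=2e_1-e_2$
and $e_q=2e_h-e_{h-1}$ lie in $(-Z,2Z)$, so $z_0$ and $n-z_q$ lie in $(0,6Z)$.
In grid $g$, take as clusters the sites strictly between consecutive $z_s$. This
discards at most $12Z+q\le13Z$ sites. Split each other grid into $q+1$ equal
clusters, and spend the remaining outliers on the last points of the
compensator. This regular solution has $\Pi=-7h$ and attains
(\ref{eq:regular}).

\smallskip\noindent\emph{Rounding.}
Let $\Lambda^*=\Lambda+V-14h\theta^2$, so that
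$\Lambda^*+2\theta^2<\Lambda+N^{-3}$. We have shown that $\OPT\le\Lambda^*$ if a
progression exists, and that $\OPT\ge\Lambda^*+2\theta^2$ otherwise. Move each
point by at most $N^{-30}$ so that the points become distinct multiples of
$N^{-32}$. Evaluating each term in the formula for $y_t$ to within $N^{-40}$
suffices for this, and takes $N\log^{O(1)}N$ time with running sums. The cost of
any solution changes by $O(N^{-26})$, which is less than $\theta^2$. Finally,
multiply the coordinates by $N^{32}$ and use the threshold
$N^{64}(\Lambda^*+\theta^2)$. \epf

\pf{Theorem~\ref{thm:lower}}
Fix a clause width $\omega$ and $\eta>0$. The sparsification lemma~\cite{ipz}
rewrites an $\omega$-CNF formula on $v$ variables, in $2^{\eta v}v^{O(1)}$ time,
as a disjunction of at most $2^{\eta v}$ such formulas in which each variable
occurs at most $D=D(\omega,\eta)$ times. Consider one of them, with $v$ large.

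Let $\lambda=\lceil2\log_2v\rceil$ and
$r=\lfloor\gamma v/((1+\gamma)\lambda)\rfloor$. Choose disjoint sets
$Y_1,\dots,Y_r,Y'_1,\dots,Y'_r$ of $\lambda$ variables each. Let $g$ range over
the $G=2^{v-2r\lambda}$ assignments of the other variables. Each set shares a
clause with at most $\lambda D\omega\le r/2$ others. By Hall's theorem, we may
renumber the $Y'_i$ so that no clause meets both $Y_i$ and $Y'_i$.

Choose distinct primes $p_1,\dots,p_r\in(2^\lambda,2^{\lambda+1})$, which exist
by the prime number theorem, and let $Q$ be their product. Integers
$\alpha,\beta$ encode an assignment as follows. The set $Y_i$ receives the
$\lambda$ low bits of $\alpha\bmod p_i$, and $Y'_i$ receives those of
$(\alpha+\beta)\bmod p_i$. By the Chinese remainder theorem, every assignment of
these sets is encoded by some $\alpha,\beta\in\iv{0,Q-1}$.

Let $h=Dv\,2^{\omega(\lambda+1)}$ and $Z=(h+1)Q$. Give each clause its own index
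$s\in\iv{1,h}$, with $s\equiv0\pmod{p_i}$ if the clause meets $Y_i$ and
$s\equiv1\pmod{p_i}$ if it meets $Y'_i$. This is possible because there are at
most $Dv$ clauses, and each has at least $Dv$ admissible indices. For all
integers $\alpha,\beta$, the residues of $\alpha+s\beta$ then give the values of
all encoded variables of that clause. Let $S^g_s$ consist of the numbers in
$\iv{0,Z-1}$ whose residues, together with $g$, satisfy the clause. For unused
indices $s$, let $S^g_s=\iv{0,Z-1}$. The formula is satisfiable if and only if,
for some $g,\alpha,\beta$, we have $\alpha+s\beta\in S^g_s$ for all $s$.

Apply Proposition~\ref{prop:red}. Since $h=v^{O(1)}$ and
$Q=2^{r\lambda+o(v)}$, the instance is built in $N^{1+o(1)}$ time and has
\[
N=2^{v/(1+\gamma)+o(v)},\qquad M=N^{\gamma+o(1)},\qquad
K=N^{1-\gamma+o(1)},\qquad NM=2^{v+o(v)} .
\]
An $O((NM)^{1-\varepsilon})$ algorithm would decide the original formula in time
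\[
2^{\eta v+o(v)}\big(2^{v/(1+\gamma)}+2^{(1-\varepsilon)v}\big).
\]
For $\eta$ small in terms of $\gamma$ and $\varepsilon$ alone, this contradicts
SETH. \epf

\pf{Lemma~\ref{lem:half}}
We treat $L$; the case of $R$ follows by reflection. Put
$\varphi_l(y)=w_l(y-x_l)_+^2$.

(i) The difference $L_{j-1,t}(y)-L_{j,t}(y)$ is the minimum of $\varphi_j(y)$
and the $t$-th largest of the values $\varphi_l(y)$, $l>j$. The latter is read
as $+\infty$ if $t=0$, and as $0$ if $t>N-j$. Both quantities are nondecreasing
in $y$, which gives the Monge inequality.

(ii) For $l<l'$, we have $\varphi_{l'}(y)>\varphi_l(y)$ exactly when
$y>\sigma(l,l')$, where $\sigma(l,l')=+\infty$ if $w_{l'}\le w_l$, and otherwise
\[
\sigma(l,l')=\frac{\sqrt{w_{l'}}\,x_{l'}-\sqrt{w_l}\,x_l}
{\sqrt{w_{l'}}-\sqrt{w_l}} .
\]
For $t\in\iv{1,M}$, let $\tau_{l,t}$ be the $t$-th smallest of the
$\sigma(l,l')$ with $l'>l$, or $+\infty$ if $t>N-l$. Rank the indices by
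decreasing $\varphi_l(y)$, with ties going to the smaller index. Let
$T_{j,t}(y)$ consist of the first $\min(t,N-j)$ indices of $\iv{j+1,N}$ in this
ranking. It attains the minimum defining $L_{j,t}(y)$. Index $l$ belongs to
$T_{l-1,t}(y)$ exactly when fewer than $t$ later indices precede it. Hence
\begin{equation}\label{eq:top}
T_{l-1,t}(y)=
\begin{cases}
\{l\}\cup T_{l,t-1}(y)&\text{if }y\le\tau_{l,t},\\
T_{l,t}(y)&\text{otherwise.}
\end{cases}
\end{equation}
All these sets are therefore constant on each interval $(y',y'']$ between
consecutive values of $\tau$. Let $\Gamma$ consist of $E$, the finite
$\tau_{l,t}$ and their analogues for $R$. It has the stated size, and each
$L_{j,t}$ is a polynomial of degree at most two between its consecutive
elements, endpoints included by continuity.

For each $t$, keep a range-maximum tree on $(\tau_{l,t})_l$. It finds the first
$l>j$ with $\tau_{l,t}\ge y$ in $O(\log N)$ time. By (\ref{eq:top}), at most $t$
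such queries list $T_{j,t}(y)$. Prefix sums of $w_l$, $w_lx_l$ and $w_lx_l^2$
then give the coefficients in $O((1+M)\log N)$ time.

It remains to compute the $\tau_{l,t}$. Process $l$ in decreasing order, keeping
the finite values found for larger indices in a balanced search tree. The sets
$T_{l,t}(y)$ are then already available. Let $t\le N-l$. We have $y>\tau_{l,t}$
exactly when $\varphi_{l'}(y)>\varphi_l(y)$ for all $l'\in T_{l,t}(y)$. By
binary search, find the least stored $y$ that passes this test. If none does,
take $y$ larger than all stored values. Then
\[
\tau_{l,t}=\max_{l'\in T_{l,t}(y)}\sigma(l,l').
\]
Indeed, the maximum over any $t$ indices is at least $\tau_{l,t}$. If
$\tau_{l,t}$ is finite, then $T_{l,t}(y)$ is also the value of $T_{l,t}$
immediately to the right of $\tau_{l,t}$, which gives the reverse inequality.
Each of the $NM$ values thus takes $O((1+M)\log^2N)$ time. \epf

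\pf{Theorem~\ref{thm:weighted}}
Compute $A$ and add it to $\Gamma$. Let
$J_k=[a_{k-M-1},a_{k+M+1}]\cap[x_1,x_N]$. Replace $W_0$ by $\{0\}$ and set
$O'_{0,0,m}=0$ for all $m$. For $k\in\iv{1,K}$, $m\in\iv{0,M}$, $y\in J_k$ and
$i\in W_k$, define
\begin{align}
F_{k,m}(y)&=\min_{0\le t\le m}\ \min_{j\in W_{k-1}}
\big(O'_{k-1,j,m-t}+L_{j,t}(y)\big),\label{eq:left}\\
O'_{k,i,m}&=\min_{0\le t\le m}\ \min_{y\in J_k}
\big(F_{k,m-t}(y)+R_{i,t}(y)\big).\label{eq:right}
\end{align}

\noindent\emph{Correctness.}
Unfolding $O'_{K,N,M}$ gives indices $i_0=0,i_1,\dots,i_K=N$, centers
$y_1,\dots,y_K$ and at most $M$ omitted indices. Any other index $l$ satisfies
$i_{k-1}<l\le i_k$ for some $k$, and contributes $w_l(x_l-y_k)^2$ at that stage.
All other contributions are nonnegative, so we obtain a solution of cost at most
$O'_{K,N,M}$.

Conversely, take an optimal pair $(B,X)$ satisfying (\ref{eq:prox}). Choose
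$y_k=b_k\in J_k$ and, for $0<k<K$, $i_k=\rho((b_k+b_{k+1})/2)\in W_k$. The
nonzero terms at stage $k$ involve only indices in $\iv{i_{k-1}+1,i_k}$, for
which $b_k$ is a nearest center. Omitting the terms of $X$ shows that
$O'_{K,N,M}\le\OPT$.

\smallskip\noindent\emph{Running time.}
Call \emph{cells} the closed intervals between consecutive elements of $\Gamma$,
and let $s_k=|W_{k-1}|+|W_k|+|\Gamma\cap J_k|$. A real number lies in at most
$\min(K,2M+3)$ intervals $J_k$, so $\sum_ks_k=O(\kappa N(1+M))$.

In (\ref{eq:left}), fix $k,m,t$. By Lemma~\ref{lem:half}(i), the smallest
minimizing $j$ is nondecreasing in $y$. SMAWK finds it for all
$y\in\Gamma\cap J_k$ with $O(s_k)$ evaluations. Within a cell, only indices
between the minimizers at its two ends are needed. This leaves $O(s_k)$ pairs of
a cell and an index, and we retrieve their polynomials. All this takes
$O(s_k(1+M)\log N)$ time.

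For fixed $k,m$, pool these polynomials over $t$ and take their lower envelope
in each cell. The envelope of $p$ polynomials of degree at most two has $O(p)$
pieces and is computable in $O(p\log(2p))$ time~\cite{sa}. We obtain $F_{k,m}$
as $O(s_k(1+M))$ consecutive pieces, each contained in one cell.

In (\ref{eq:right}), fix $k,m,t$. Form a matrix with rows $i\in W_k$ and one
column for each piece of $F_{k,m-t}$. An entry is the minimum of
$F_{k,m-t}+R_{i,t}$ on that closed piece. This matrix is Monge: apply
Lemma~\ref{lem:half}(i) to the points attaining the two off-diagonal entries of
a $2\times2$ submatrix. Find its row minima by scanning the middle row and
recursing on both sides of its leftmost minimum.

At a given recursion depth, the scanned column ranges are ordered, and
successive ranges share at most one column. They therefore contain
$O(s_k(1+M))$ entries and involve $O(s_k)$ pairs of a row and a cell. We
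retrieve $R_{i,t}$ once for each such pair, after which each entry takes
constant time. The $O(\log N)$ depths take $O(s_k(1+M)\log^2N)$ time in total.

Summing over $k$ and the $O((1+M)^2)$ pairs $(m,t)$ gives the claimed bound,
which also covers the envelopes and the preprocessing. Stored minimizers give an
optimal solution. \epf

\pf{Theorem~\ref{thm:medoids}}
Let $\bar c(j,i)$ be the medoid cost of $x_{j+1},\dots,x_i$, and zero if
$j\ge i$. A medoid is a point nearest to the centroid, so binary search and
prefix sums give $\bar c(j,i)$ in $O(\log N)$ time. We claim that
\[
\bar c(j,i)=\min_{y\in E}\big(L_{j,0}(y)+R_{i,0}(y)\big).
\]
For $j\ge i$, both terms vanish at any $x_p\in E$ with $i\le p\le j+1$. For
$j<i$, the sum is at least $\sum_{j<l\le i}(x_l-y)^2$, with equality when $y$ is
in the cluster. A center outside the cluster is no better than the nearer
endpoint, so the claim holds.

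Let $j\le j'$ and $i\le i'$, and let $y,y'$ attain $\bar c(j,i')$ and
$\bar c(j',i)$. Use $\min(y,y')$ for $(j,i)$ and $\max(y,y')$ for $(j',i')$.
Lemma~\ref{lem:half}(i) then shows that $\bar c$ is Monge. Without outliers,
nearest-center clusters are intervals, so the $K$-link path
algorithm~\cite{chilian} gives an optimal set $A$ of medoids in $O(N\log^2N)$
time.

The proofs of Propositions~\ref{prop:prox}--\ref{prop:bellman} hold with center
sets restricted to subsets of $E$, medoids in place of centroids, and $\bar c$
in place of $c$. Algorithm~1 therefore applies, with an extra factor $O(\log N)$
for each entry. Finally, discard the $M$ points farthest from the returned
centers. As $K+M<N$, no center is discarded, so every cluster contains its
center as required in~\cite{dn}. \epf

\end{document}
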